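# Sums, Selected Tuples, and Estimating Equations: The Structure of Regular Aggregation Schemes in Data Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A data cube measure is compressible if it can be rolled up from cell summaries of fixed length. Such summaries have been designed for one statistical model at a time. We ask what form a compressible measure must have.

Suppose that a smooth measure of $N$ tuples can be computed after one cell of $n$ tuples is compressed to $m$ numbers, where $m<n\le N-m$. Assume that the compression is continuous or that the aggregation formula is tame (o-minimally definable). We prove that, near every data set in a dense open set, the measure is a function of at most $m$ sums and fewer than $4m$ individual tuples. Both restrictions on $n$ are sharp.

For statistics that are continuous in the distribution and support of the data, we prove a global version. If a tame scheme is asymptotically lossless on non-homogeneous cells, then the count, at most $m$ sums, and boundedly many tuples form an exactly lossless scheme. We also show that smooth interactive aggregation of bounded length yields, locally and generically, only roots of estimating equations. As consequences, the usual summary for linear regression has the least possible length among tame schemes, and no tame scheme of fixed size removes the homogeneity assumption from logistic regression cubes with a continuous covariate.

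**Index Terms**—data cubes, compressible measures, aggregation, estimating equations, logistic regression

## I. INTRODUCTION

Online analytical processing depends on computing the measure of a large cell from short summaries of its parts. Gray et al. [10] divided measures into distributive, algebraic, and holistic ones according to the difficulty of this task. Their examples of the first two kinds are built from sums and from a few selected tuples, such as the largest one.

Statistical models seemed to call for wider classes. Chen et al. [6] introduced *compressible* measures, whose summaries may be arbitrary functions of a cell. Xi, Lin, and Chen [20] introduced *asymptotically losslessly compressible* measures. They aggregated logistic regression from a local estimate and a local information matrix, under the assumption that all cells share one model.

**Example 1:** A hospital network records the age, blood pressure, and readmission status of its patients. The mean and range of blood pressure can be rolled up from the count, one sum, and two selected records. A linear regression on age needs a few more sums. No such list is apparent for a logistic regression of readmission, particularly if the hospitals have different coefficients. The designer may then try fitted parameters, derivatives, or the output of a trained encoder. ■

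The question behind this search is whether *a nonlinear summary can do anything that sums and selected tuples cannot*. Some regularity must be assumed, since one real number can hold the digits of a whole cell. Under the conditions of Section II we obtain three answers.

1. **Lossless compression.** One regular lossless roll-up with $m$ numbers, at cell sizes satisfying $m<n\le N-m$, forces a smooth measure to be, locally and generically, a function of $m$ sums and fewer than $4m$ tuples (Theorem 4.1). For quotients of analytic functions on a convex tuple space with $N\ge4m$, no individual tuples are needed (Theorem 4.2).
2. **Asymptotically lossless compression.** For continuous statistics and tame aggregation, allowing a vanishing error gains nothing on non-homogeneous cells. An exact scheme made of sums and selected tuples already exists (Theorem 4.3). This result is global and assumes no differentiability.
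3. **Interactive aggregation.** If two cells of more than $2m$ tuples each can compute a smooth measure by exchanging $m$ smooth messages, then locally and generically the measure is a root of at most $2m+1$ estimating equations, apart from at most $8m$ individual tuples (Theorem 4.4).

Section II defines the problem and Section III prepares the tools. Section IV proves the structure theorems, and Section V applies them to regression. Sections VI and VII contain related work and conclusions.

## II. CONCEPTS AND PROBLEM DEFINITION

### A. Cells, measures, and schemes

A *cell* is a finite nonempty multiset of tuples from a space $X$. A roll-up forms the multiset union of cells. A *measure* is a vector-valued function of a cell, so it does not depend on the order of the tuples. We follow [20] in naming the two parts of a scheme.

**Definition 1:** A **scheme of size $m$** has a cell function $g_2$, which maps cells to $\mathbb R^m$, and an aggregation function $g_1$, which takes two summaries and the two cell sizes. The count is not charged to $m$. The scheme is **tame** if $g_1$ is definable in an o-minimal expansion of the real field. It is **regular** if it is tame or if, for each cell size, $g_2$ is continuous on a dense open set.

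Every fixed formula built from arithmetic, $\exp$, $\log$, and comparisons is tame. So is the unique root or optimizer of a fixed system of such formulas [8]. A tame scheme may have a discontinuous cell function.

Only the summary of the first cell needs to be short in our results. The second cell may be represented by any vector of fixed finite length.

### B. Lossless and asymptotically lossless aggregation

For exact aggregation, let $X$ be a finite disjoint union of open subsets of $\mathbb R^q$, one for each value of the categorical attributes. A *smooth measure* is a symmetric $C^\infty$ function $f$ on a permutation-invariant open set $\Omega\subseteq X^N$. For instance, `max()` is smooth away from ties.

**Definition 2:** A scheme is **lossless at the split $(n,N-n)$** if it returns $f(c_1\cup c_2)$ whenever $|c_1|=n$, $|c_2|=N-n$, and the union lies in $\Omega$.

For asymptotic aggregation, let $X$ be a compact metric space. A *state* is a pair $\sigma=(\alpha,K)$, where $\alpha$ is a finite Borel measure and $K\subseteq X$ is a compact set containing its support. We add and scale states by
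$$(\alpha,K)+(\alpha',K')=(\alpha+\alpha',K\cup K'),\qquad t(\alpha,K)=(t\alpha,K)\quad(t>0).$$
Convergence means weak convergence of $\alpha$ and Hausdorff convergence of $K$. A cell $c$ has the state $[c]$ consisting of its counting measure and its set of tuples. A distribution $P$ has the state $[P]=(P,\operatorname{supp}P)$.

**Definition 3:** Let $\mathcal D$ be a nonempty set of states of positive mass that is closed under scaling and under adding any state. A **continuous statistic** is a continuous vector-valued function $T$ on $\mathcal D$ with $T(t\sigma)=T(\sigma)$.

Examples are `avg()`, `stand_dev()`, `min()`, `max()`, least squares on nonsingular designs, and the logistic maximum likelihood estimate (MLE) wherever it exists and is unique.

**Definition 4:** Draw $n$ tuples from $P$ and $\lfloor\gamma n\rfloor$ tuples from $Q$, all independently, to form two cells. A scheme with measurable $g_2$ is **asymptotically lossless** for $T$ if its output converges in probability to $T([P]+\gamma[Q])$ for all $P$, all $Q$ with $[Q]\in\mathcal D$, and all $\gamma>0$.

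When $\mathcal D$ is open, this limit is also the almost sure limit of $T$ on the pooled data. Definition 4 is therefore the requirement of [20], with convergence in probability and without homogeneity.

### C. Previous work on regression cubes

The regression cube [6] aggregates least squares estimates exactly. The logistic scheme of [20] stores the local MLE $\hat\beta_k$ and information matrix $A_k$, and returns $(\sum A_k)^{-1}\sum A_k\hat\beta_k$. Both aggregation functions are rational, and hence tame. These works construct particular schemes, whereas we study all regular schemes at once.

## III. RANK AND DIMENSION ANALYSIS

### A. Standard results

We use the following facts.

- **(F1)** If a smooth map $\Phi$ has constant rank and $df$ lies pointwise in the span of the components of $d\Phi$, then locally $f=H(\Phi)$ with $H$ smooth. This follows from the rank theorem.
- **(F2)** A tame image of $\mathbb R^m$ has empty interior in $\mathbb R^{m+1}$. If $S\subseteq\mathbb R^m\times\mathbb R^j$ is definable, there is a constant $C$ such that points of $\mathbb R^m$ realize at most $Ch^m$ membership patterns in any $h\ge1$ of the sets $S_b=\{a:(a,b)\in S\}$ [5].
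- **(F3)** No nonempty open subset of $\mathbb R^{m+1}$ has a continuous injection into $\mathbb R^m$. A compact set of zero $(m+1)$-dimensional Hausdorff measure has arbitrarily fine finite open covers of multiplicity at most $m+1$. A finite open cover of $[0,1]^{m+1}$ in which no member meets two opposite faces has multiplicity at least $m+2$ [12].
- **(F4)** Let $K$ be a compact metric space. A linear space of signed measures on $K$ that contains the weak limits of its bounded sequences is the annihilator of a subspace of $C(K)$. This follows from the Krein–Šmulian theorem.

### B. The rank of a smooth measure

A *box* is a product $U=U_1\times\dots\times U_N\subseteq\Omega$ of nonempty open convex sets. For an index set $A$, write $x_A$ for the corresponding tuples and $D_A$ for the derivative in their coordinates. For disjoint $A$ and $B$, put
$$V(A,B;x)=\operatorname{span}\{D_Af_\ell(x'):\ x'\in U,\ x'_i=x_i\text{ for }i\notin B,\ \ell\text{ any component}\},$$
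$$r(A,B)=\max_{x\in U}\dim V(A,B;x).$$
The dimension is lower semicontinuous in $x$. The number $r(A,B)$ is nondecreasing in $A$, $B$, and $U$.

Call $U$ *stable* if passing to a sub-box lowers none of the numbers $r(A,B)$. There are finitely many of these integers, so every box contains a stable box.

**Lemma 3.1:** On a stable box, suppose $r(A,B)\ge k\ge1$. Then there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\le k$, $|B'|\le k-1$, and $r(A',B')\ge k$.

*Proof:* Let $B'\subseteq B$, and suppose that $r(A,B'\cup\{j\})=r(A,B')=s$ for every $j\in B\setminus B'$. The space $V(A,B';x)$ does not depend on $x_{B'}$. Shrink the other factors of the box so that it has dimension $s$ everywhere.

As $x_j$ varies, these $s$-dimensional spaces all lie in $V(A,B'\cup\{j\};x)$, which has dimension at most $s$. Thus $V(A,B';x)$ does not depend on any $x_j$ with $j\in B$. It therefore equals $V(A,B;x)$ on the smaller box, and stability gives $r(A,B)=s$.

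Since $D_Af$ is not identically zero, $r(A,\emptyset)\ge1$. Starting from $B'=\emptyset$, we can therefore raise the rank by adding one index at a time, reaching $k$ in at most $k-1$ steps. Finally, choose $k$ scalar coordinates on which the resulting space has rank $k$, and let $A'$ index the tuples that contain them. ■

**Lemma 3.2:** Suppose a regular scheme of size $m$ is lossless at $(n,N-n)$, where $m<n\le N-m$. On a stable box, $r(A,B)\le m$ for all disjoint $A$ and $B$.

*Proof:* Otherwise Lemma 3.1 gives a pair of rank at least $m+1$ with $|A|\le m+1$ and $|B|\le m$. Enlarge it to a partition with $|A|=n$. By symmetry, the scheme applies with $x_A$ as the first cell.

There are $m+1$ functions $F_j(x_A)=f_{\ell_j}(x_A,b_j)$ with independent differentials on an open set. The map $F=(F_j)$ factors through $g_2$. If the scheme is tame, the image of $F$ lies in a tame image of $\mathbb R^m$ and has interior, contrary to (F2). In the other case, choose a small $(m+1)$-dimensional disc on which $F$ is injective and $g_2$ is continuous. Then $g_2$ is injective there, contrary to (F3). ■

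Call a 1-form $\omega=\sum_{i\in R}\omega_i$ *separated* if each $\omega_i$ is a form in $x_i$ alone. The next lemma shows when its terms are gradients.

**Lemma 3.3:** Let $F$ be a smooth map from a box to $\mathbb R^s$, and let $R$ be an index set. There are a sub-box and disjoint sets $A_1,A_2\subseteq R$, each of size at most $s$, with the following properties on that sub-box.

1. $D_RF$ and $D_{A_1}F$ have the same constant rank.
2. Suppose the restriction of a separated form $\omega$ to the manifold $\{x':F(x')=F(x),\ x'_i=x_i\text{ for }i\notin R\}$ is closed. Then $d\omega_i=0$ at $x_i$ for every $i\in R\setminus(A_1\cup A_2)$.

*Proof:* At a point where $D_RF$ has maximal rank, choose a basis among its columns. Let $A_1$ index the tuples that contain these columns, and shrink the box so that they remain independent. Repeat with $R\setminus A_1$ to obtain $A_2$.

Let $i$ be any other index in $R$, and let $v,v'$ be tangent vectors at $x_i$. There are vectors $w$ and $w'$, supported on $A_1$ and $A_2$ respectively, such that $v+w$ and $v'+w'$ lie in the kernel of $D_RF$. Both are tangent to the level manifold. Their supports share only the index $i$, so
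$$0=d\omega(v+w,v'+w')=d\omega_i(v,v').\qquad\blacksquare$$

### C. The capacity of a tame scheme

Fix a tame scheme of size $m$. A *test* consists of a distribution $Q$ for the second cell, a ratio $\gamma$, and an output coordinate. Its *value at $P$* is the limit in probability of that coordinate when the first cell is drawn from $P$. In the next two lemmas, these limits are assumed to exist.

**Lemma 3.4:** Consider distributions $P_1,\dots,P_p$ and $h\ge1$ tests, each with a threshold. Suppose that any two of the distributions have values strictly on opposite sides of the threshold of some test. Then $p\le Ch^m$, where $C$ depends only on $g_1$.

*Proof:* Independently draw one first cell for each $P_i$ and one second cell for each test. For large $n$, with positive probability, the actual outputs exhibit all the finitely many strict separations. Fix such an outcome. The $p$ first summaries then have different membership patterns in $h$ sets of the form $\{a\in\mathbb R^m:g_{1,\ell}(a,b,n,n')\le t\}$. These sets belong to one definable family, so (F2) applies. ■

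**Lemma 3.5:** Let $P_t$, $t\in[0,1]^{m+1}$, be distributions. A family of tests whose values are continuous in $t$ cannot separate all points of this cube.

*Proof:* Suppose it does. By compactness, finitely many tests give a continuous vector of values $\tau(t)$ and a number $\delta>0$ such that $\|\tau(t)-\tau(t')\|_\infty\ge\delta$ whenever $t$ and $t'$ lie on opposite faces. Let $Z$ be the image of $\tau$.

Use as thresholds the $O(1/\varepsilon)$ multiples of $\varepsilon$ in the range of each coordinate. By Lemma 3.4, a subset of $Z$ with pairwise distances greater than $\varepsilon$ has $O(\varepsilon^{-m})$ points. Thus $Z$ has zero $(m+1)$-dimensional Hausdorff measure. By (F3), it has a finite open cover of multiplicity at most $m+1$ by sets of diameter less than $\delta$. The preimages of these sets contradict the last statement of (F3). ■

## IV. THE STRUCTURE OF COMPRESSIBLE MEASURES

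### A. Lossless compression

**Theorem 4.1:** Let $f$ be a smooth measure on $\Omega\subseteq X^N$. Suppose a regular scheme of size $m\ge1$ is lossless at one split $(n,N-n)$ with $m<n\le N-m$. Then every point of a dense open subset of $\Omega$ has a neighborhood on which
$$f(x_1,\dots,x_N)=H\Big(x_E,\ \sum_{i\notin E}\varphi(x_i)\Big),\qquad |E|\le4m-1,\tag{1}$$
where $H$ and $\varphi$ are smooth and $\varphi$ has at most $m$ components. The set $E$ and the functions $H,\varphi$ may depend on the neighborhood.

*Proof:* We first express the influence of almost every tuple through a few reference coordinates. We then show that the coefficients in this expression span a space of small dimension, and integrate them.

It suffices to establish (1) on some sub-box of any given stable box. Let $r$ be the maximum of $r(A,B)$ over disjoint pairs. Lemma 3.2 gives $r\le m$. If $r=0$, then $f$ is constant on the box. Otherwise Lemma 3.1 gives a pair attaining $r$ with $|A|\le r$ and $|B|\le r-1$. Let $R$ be the complement of $A\cup B$.

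*Step 1: Reference coordinates.* Choose $r$ scalar coordinates $u$ of $x_A$, values $b_1,\dots,b_r$ of $x_B$, and components $\ell_1,\dots,\ell_r$ such that the vectors
$$\partial_uf_{\ell_j}\big|_{x_B=b_j},\qquad j=1,\dots,r,\tag{2}$$
form a basis of $\mathbb R^r$ at some point. Shrink the factors outside $B$ so that they form a basis everywhere.

Fix $i\in R$. Let all tuples outside $A\cup\{i\}$ vary, and consider the span of the vectors $D_{A\cup\{i\}}f_\ell$. This space depends only on $(x_A,x_i)$. It has dimension at most $r$, and by (2) it projects onto the $u$ coordinates. The projection is therefore an isomorphism. Consequently there is a $q\times r$ matrix $a_i$ with
$$D_if_\ell(x)=a_i(x_A,x_i)\,\partial_uf_\ell(x)\qquad\text{for all }\ell.\tag{3}$$
Substituting the basis (2) into (3) and inverting shows that $a_i$ is smooth.

*Step 2: A space of separated forms.* Let $\mathcal W$ be the real span of the following forms in the variables $x_R$:
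$$\sum_{i\in R}\big(a_i(x_A,x_i)v\big)\cdot dx_i,\qquad x_A\in U_A,\quad v\in\mathbb R^r.$$
Every form in $\mathcal W$ is separated. By (2) and (3), the values of these forms at $x_R$ make up exactly $V(R,A\cup B;x)$. Let $s\le r$ be the largest dimension of this space.

Choose $s$ functions $F_j(x_R)$, each a component of $f$ with $x_{A\cup B}$ frozen, whose differentials are independent at some point. Shrink $U_R$ so that they are independent everywhere. Every $\omega\in\mathcal W$ is then pointwise a combination of the $dF_j$, so it restricts to zero on the level sets of $F$.

Apply Lemma 3.3 and put $E=A\cup B\cup A_1\cup A_2$. Then $|E|\le4m-1$, and $\omega_i$ is closed for all $\omega\in\mathcal W$ and $i\notin E$.

*Step 3: Finite dimension.* Fix a point $x_R^0$, and suppose $\omega\in\mathcal W$ vanishes there. Consider any $x_R$ with $x_{A_1}=x_{A_1}^0$. The $A_1$ components of $\omega$ vanish at $x_R$, because $\omega$ is separated. At this point $\omega$ is a combination of the $dF_j$, and $D_{A_1}F$ has rank $s$. Hence $\omega$ vanishes at $x_R$. It follows that $\omega_i\equiv0$ for all $i\in R\setminus A_1$.

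Thus the value of $\omega$ at $x_R^0$ determines the form $\sum_{i\notin E}\omega_i$. These forms therefore make up a space of dimension at most $s$.

*Step 4: Integration.* Take a basis of that space. Its terms are closed forms on the convex sets $U_i$, so the basis consists of the differentials of the components of a map $\Phi=\sum_{i\notin E}\varphi_i(x_i)$. By (3), $df_\ell$ lies in the span of $dx_E$ and $d\Phi$. On a sub-box where $\Phi$ has constant rank, (F1) gives $f=H(x_E,\Phi)$. Shrink once more so that the $U_i$ are disjoint, and let $\varphi=\varphi_i$ on $U_i$. ■

Conversely, (1) gives a summary of length at most $m+q|E|$ for every split within its neighborhood. This converse is only local. The median, for example, is locally a function of one or two tuples, but it is holistic.

**Example 2:** Both restrictions on $n$ are sharp. Let $q=1$, $m\ge2$, $k\ge5m$, and $N=2k$. Let $f=e_k$ be the $k$th elementary symmetric polynomial, so that
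$$e_k(c_1\cup c_2)=\sum_je_j(c_1)\,e_{k-j}(c_2).$$
If $n=m$, the first cell can be stored in full. If $N-n=m-1$, only $m$ of the numbers $e_j(c_1)$ are needed.

However, for a partition into halves, $V(A,B;x)$ is spanned by $de_1(x_A),\dots,de_k(x_A)$. It has dimension $k$ whenever the tuples are distinct. Formula (1) would bound this dimension by $5m-1$, so it holds on no open set. ■

For analytic formulas, including all rational ones, the selected tuples disappear and the gradient of $\varphi$ is the same in every neighborhood.

**Theorem 4.2:** In Theorem 4.1, assume also that $X$ is convex, $N\ge4m$, and each component of $f$ is a quotient of real-analytic functions on $X^N$. Then there are $r\le m$ closed 1-forms on $X$, with coefficients that are quotients of analytic functions, such that near almost every data set
$$f(x_1,\dots,x_N)=H\Big(\sum_{i=1}^N\varphi(x_i)\Big).$$
Here the components of $\varphi$ are local primitives of these forms.

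*Proof:* Run the preceding proof on a box where the denominators of $f$ do not vanish. The case $r=0$ is trivial. Since $N\ge4m$, there is an index $i\notin E$. Write $a=a_i$.

Solving (3) by means of (2), with the remaining tuples frozen, expresses $a$ through quotients of analytic functions. Equation (3) and the closedness of the columns of $a(x_A,\cdot)$ therefore hold identically. By symmetry, (3) holds with this same $a$ for every index outside $A$.

Choose an ordered copy $A'$ of $A$ disjoint from $A\cup B$, with corresponding coordinates $u'$. Collecting rows of (3) gives
$$\partial_{u'}f_\ell=M(x_A,x_{A'})\,\partial_uf_\ell.$$
Exchanging $A$ and $A'$ and using (2) shows that $M(x_{A'},x_A)M(x_A,x_{A'})$ is the identity. Now take an index outside $A\cup A'\cup B$, and apply (3) to it with reference sets $A$ and $A'$. Again by (2),
$$a(x_A,x)=a(x_{A'},x)\,M(x_A,x_{A'}).$$

In this identity, fix a generic value $z$ of $x_{A'}$ and put $\omega(x)=a(z,x)$. The $r$ columns of $\omega$ are closed. We obtain
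$$D_if_\ell=\omega(x_i)h_\ell(x)\quad(i\notin A),\qquad h_\ell=M(x_A,z)\,\partial_uf_\ell.$$
By symmetry, there is also a vector $h'_\ell$ with $D_if_\ell=\omega(x_i)h'_\ell$ for $i\notin A'$.

Take a third copy $A''$ disjoint from $A\cup A'$. On its reference coordinates, the rows of $\omega$ form the generically invertible matrix $M(z,x_{A''})$. Hence $h_\ell=h'_\ell$, and the formula holds for every $i$. Outside a proper analytic subset, $\sum_i\varphi(x_i)$ has rank $r$, and (F1) finishes the proof. ■

### B. Asymptotically lossless compression

We now allow a vanishing error and drop differentiability. The conclusion applies to all cells.

**Theorem 4.3:** Suppose a continuous statistic $T$ has a tame, asymptotically lossless scheme of size $m$. Then there is a number $k_0$, depending only on $g_1$, such that every cell $c$ has a summary
$$\Big(|c|,\ \ E,\ \ \sum_{x\in c}\varphi_E(x)\Big),\qquad E\subseteq c,\quad|E|\le k_0,\tag{4}$$
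with the following properties.

1. The map $\varphi_E$ depends only on $E$, has at most $m$ components, and is continuous on a compact set containing the tuples of $c$.
2. The summary determines $T([c])$ exactly whenever $[c]\in\mathcal D$.
3. A summary of $c_1\cup c_2$ can be computed exactly from summaries of $c_1$ and $c_2$.

If $T(\alpha,K)$ does not depend on $K$, we may always take $E=\emptyset$. In that case $T$ is a function of the count and at most $m$ fixed sums.

*Proof:* We identify states that no additional data can distinguish. We then show that this relation is governed by a few points on the support and is linear in the weights.

Write $\sigma\approx\sigma'$ if $T(\sigma+\rho)=T(\sigma'+\rho)$ for all $\rho\in\mathcal D$. This equivalence is preserved by scaling, by adding a common state, and by taking limits. If $\sigma\approx\sigma'$ and both lie in $\mathcal D$, then
$$T(\sigma)=T(\sigma+\sigma)=T(\sigma'+\sigma)=T(\sigma'+\sigma')=T(\sigma').\tag{5}$$
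The states $\gamma[Q]$ with $[Q]\in\mathcal D$ are dense in $\mathcal D$. Indeed, we may add to $(\alpha,K)$ a small multiple of a distribution whose support is $K$. Below we abbreviate the state $(0,K)$ to $K$.

*Step 1: Selected tuples.* Let $K$ be finite, and let $E\subseteq K$ be minimal under inclusion subject to $E\approx K$. Suppose $E$ is nonempty. For each $e\in E$, there is a state $\rho_e\in\mathcal D$ such that some coordinate of $T$ takes different values at $E+\rho_e$ and at $\rho'_e=(E\setminus\{e\})+\rho_e$.

For nonempty $S\subseteq E$, that coordinate of $T(S+\rho'_e)$ takes the first value if $e\in S$ and the second value otherwise. Let $P_S$ be uniform on $S$. Approximate $S$ by $\varepsilon[P_S]$, and $\rho'_e$ by a multiple of some $[Q_e]\in\mathcal D$. Continuity and scaling then give a test with a threshold that decides whether $e\in S$, for all $S$ at once. Lemma 3.4 yields
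$$2^{|E|}-1\le C|E|^m.$$
This bounds $|E|$ by a number $k_0$ depending only on $g_1$.

Put $\bar E=\{x:E\cup\{x\}\approx E\}$. This set is closed and contains $K$. Adding the points of a dense sequence one at a time and passing to the limit shows that $\bar E\approx E$.

*Step 2: Cancellation.* In this step every state has second component $\bar E$, which we omit. Let $\alpha,\alpha'$ have equal mass, and put $\nu=\alpha-\alpha'$. Write $\alpha=\nu^++\kappa$ and $\alpha'=\nu^-+\kappa$ with $\kappa\ge0$. We claim that
$$\alpha\approx\alpha'\iff\nu^+\approx\nu^-.\tag{6}$$
The implication from right to left follows by adding $\kappa$. For the other direction, scale by $1/j$ to obtain $(\nu^++\kappa)/j\approx(\nu^-+\kappa)/j$. Apply this relation $j$ times, each time exchanging one copy of $\nu^+/j$ for $\nu^-/j$. The result is $\nu^++\kappa/j\approx\nu^-+\kappa/j$. Now let $j\to\infty$.

Let $L_E$ be the set of signed measures $\nu$ on $\bar E$ of total mass zero with $\nu^+\approx\nu^-$. By (6), it is a linear space. If a bounded sequence $\nu_j\in L_E$ converges weakly, pass to a subsequence along which $\nu_j^+$ and $\nu_j^-$ both converge. Their limits are equivalent, so (6) puts $\lim\nu_j$ in $L_E$.

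Let $\mathcal F_E\subseteq C(\bar E)$ consist of the functions whose integral against every member of $L_E$ is zero. It contains the constants. By (F4), $L_E$ is exactly its annihilator.

*Step 3: The number of sums.* Suppose $1,\varphi_1,\dots,\varphi_{m+1}\in\mathcal F_E$ are linearly independent. Choose $x_0,\dots,x_{m+1}\in\bar E$ whose images under $(\varphi_1,\dots,\varphi_{m+1})$ are affinely independent, and a distribution $P_*$ with support $\bar E$. For $t\in[0,1]^{m+1}$, set
$$P_t=\tfrac12P_*+\tfrac12\delta_{x_0}+\frac1{2(m+1)}\sum_{j=1}^{m+1}t_j(\delta_{x_j}-\delta_{x_0}).$$
For $t\ne t'$ we have $P_t-P_{t'}\notin L_E$, so $[P_t]\not\approx[P_{t'}]$. By density, the continuous functions $t\mapsto T([P_t]+\gamma[Q])$ separate the cube. This contradicts Lemma 3.5. Hence $\dim\mathcal F_E\le m+1$. Let the components of $\varphi_E$ complete the constant $1$ to a basis.

*Step 4: Exactness and merging.* Suppose two cells have counting measures $\alpha,\alpha'$ and the same summary (4). Their states are equivalent to $(\alpha,\bar E)$ and $(\alpha',\bar E)$, and $\alpha-\alpha'\in L_E$. Property 2 follows from (5) and (6).

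Given summaries with selected sets $E_1$ and $E_2$, choose a minimal $E\subseteq E_1\cup E_2$ equivalent to $E_1\cup E_2$. It is a valid selected set for $c_1\cup c_2$. We have $\bar E_j\subseteq\bar E$ and $L_{E_j}\subseteq L_E$. The restriction of each component of $\varphi_E$ to $\bar E_j$ therefore belongs to $\mathcal F_{E_j}$. Its sum over $c_j$ is a linear function of the stored count and sums. This proves property 3.

Finally, if $T$ does not depend on $K$, then $K\approx\emptyset$ for every $K$. Thus $E=\emptyset$ and $\bar E=X$. ■

### C. Extension to interactive aggregation

A system may also revisit its cells and let them exchange several messages. The following notion covers any number of rounds.

**Definition 5:** A **certificate of size $m$** for $f$ at $(n,N-n)$ is a smooth map $z:\Omega\to\mathbb R^m$ with two properties. First, $z(a,b)$ determines $f(a,b)$, where $a$ and $b$ are the two cells. Second, if $z(a,b)=z(a',b')$ and $(a,b')\in\Omega$, then $z(a,b')$ has the same value.

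Suppose the cells exchange $m$ real messages that determine $f$, each a smooth function of the sender's tuples and the earlier messages. By induction on the messages, the transcript is a certificate.

**Theorem 4.4:** Suppose a scalar smooth measure $f$ has a certificate of size $m$ at one split with $2m<n<N-2m$. Near every point of a dense open subset of $\Omega$, $f$ is a coordinate of a root $\eta$ of smooth estimating equations
$$\Psi_0(x_E,\eta)+\sum_{i\notin E}\Psi_i(x_i,x_E,\eta)=0.\tag{7}$$
Here $|E|\le8m$ and $\dim\eta\le2m+1$, and the Jacobian in $\eta$ is square and nonsingular at the root. Conversely, a function of this form locally has a certificate of size $q|E|+2\dim\eta$ at every split.

*Proof:* We bound the mixed second derivatives of $f$, express its gradient through a few parameters, and derive equations for those parameters.

*Step 1: Mixed derivatives.* On a dense open set, $D_az$ and $D_bz$ have locally constant rank. At such a point, the sets
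$$\{a':z(a',b)=z(a,b)\},\qquad\{b':z(a,b')=z(a,b)\}$$
are locally manifolds of codimension at most $m$. By Definition 5, $f$ is locally constant on their product. The mixed Hessian $D_aD_bf$ vanishes on the product of their tangent spaces, so its rank is at most $2m$. By continuity this bound holds everywhere.

Call a minor of the Hessian *mixed* if its rows and columns belong to disjoint sets of tuples. By symmetry and the bounds on $n$, every mixed minor of order $2m+1$ vanishes.

*Step 2: The gradient.* On a given box, let $r\le2m$ be the largest order of a mixed minor that is not identically zero. Choose one, with row coordinates $u$ in tuples $A$ and columns in tuples $B$, where $|A|,|B|\le r$. These sets are empty if $r=0$. Shrink the box so that the minor never vanishes. Put $p=\partial_uf$, and let $R$ be the complement of $A\cup B$.

For $i\in R$, maximality of $r$ shows that the differential of each component of $D_if$ lies in the span of $dp$, $dx_A$, and $dx_i$. The map $(x_i,x_A,p)$ is a submersion. By (F1), locally
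$$D_if=\psi_i(x_i,x_A,p).$$
On a manifold where $x_{A\cup B}$ and $p$ are fixed, the separated form $\sum_{i\in R}\psi_i\cdot dx_i$ equals $df$ and is closed. Apply Lemma 3.3 with $F=p$, and put $E=A\cup B\cup A_1\cup A_2$. Then $|E|\le8m$. For $i\notin E$, the form $\psi_i\cdot dx_i$ is closed in $x_i$ on an open set of its arguments. It is therefore locally the $x_i$-differential of a smooth function $\varphi_i(x_i,x_A,p)$.

*Step 3: The equations.* Write $y=(x_i)_{i\notin E}$. Shrink the box so that $D_yp$ has constant rank $k\le r$, attained by a vector $\theta$ of $k$ components of $p$. Then $p=\pi(x_E,\theta)$ for a smooth $\pi$, and we regard $\varphi_i$ as a function of $(x_i,x_E,\theta)$.

The $y$-differential of $f-\sum_{i\notin E}\varphi_i(x_i,x_E,\theta(x))$ lies in the row space of $D_y\theta$. By (F1), this function equals $G(x_E,\theta(x))$ for a smooth $G$. Define
$$L(x,\vartheta)=G(x_E,\vartheta)+\sum_{i\notin E}\varphi_i(x_i,x_E,\vartheta).$$
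At $\vartheta=\theta(x)$ we have $f=L$ and $D_yf=L_y$. The chain rule gives $L_\vartheta D_y\theta=0$, and so $L_\vartheta=0$. It then gives $p=L_u$. Thus $\theta(x)$ solves
$$S(x,\vartheta):=\big(L_\vartheta,\ L_u-\pi\big)=0,$$
a system with the additive form of (7).

*Step 4: Nonsingularity.* Suppose $S_\vartheta\delta=0$ at $\vartheta=\theta(x)$. Choose $v$ with $D_y\theta\,v=\delta$. Differentiating $S(x,\theta(x))=0$ along $v$ gives $L_{\vartheta y}v=0$ and $L_{uy}v=0$. Differentiating $D_yf=L_y(x,\theta(x))$ with respect to $u$ gives
$$D_yp\,v=L_{uy}v+(\partial_u\theta)^TL_{\vartheta y}v=0.$$
Since $\theta$ consists of components of $p$, it follows that $\delta=0$.

We can therefore retain $k$ of the equations with nonsingular Jacobian. Add one unknown $\eta_0$ and the equation $L-\eta_0=0$. This gives (7) with $\eta=(\eta_0,\vartheta)$ and $f=\eta_0$.

For the converse, take $z$ to consist of $x_E$, the root $\eta(x)$, and the part of the sum in (7) contributed by the first cell. If two data sets have the same $z$, exchanging their second cells preserves (7). Local uniqueness of the root shows that it also preserves $z$. ■

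## V. APPLICATION TO REGRESSION CUBES

### A. The minimum size of a summary

**Corollary 5.1:** Let $\psi$ be continuous. Suppose a continuous statistic $T$ is the unique root $\theta$ of $\int\psi(x,\theta)\,d\alpha(x)=0$. Let $m^*$ be the dimension, modulo constants, of
$$\operatorname{span}\{\psi_\ell(\cdot,\theta):\theta\in T(\mathcal D),\ \ell\text{ any component}\}.$$
Every tame, asymptotically lossless scheme has size at least $m^*$. If $m^*$ is finite, the count and $m^*$ sums determine $T$ exactly.

*Proof:* Use the proof of Theorem 4.3 with $E=\emptyset$. For $\nu\in L_\emptyset$ and $\rho\in\mathcal D$, the states $\rho+t\nu^+$ and $\rho+t\nu^-$ have a common root $\theta_t$. Subtracting their equations gives $\int\psi(x,\theta_t)\,d\nu=0$. Letting $t\to0$ shows that $\psi_\ell(\cdot,T(\rho))\in\mathcal F_\emptyset$. Hence $m^*\le m$.

Conversely, the count and the sums of a basis determine the estimating equation at every point of $T(\mathcal D)$. They therefore determine its root. ■

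**Example 3:** Consider least squares with $d$ coefficients, one of them an intercept, where the covariates and response range over a compact box with nonempty interior. The functions $x_j(y-\theta^Tx)$ span all products $x_jy$ and $x_jx_k$. Thus $m^*=d(d+3)/2-1$.

With the count included, this is the number of free entries in the coefficient vector and the Gram matrix. No tame scheme can save a single entry, even if a vanishing error is allowed. ■

### B. Logistic regression with non-homogeneous cells

The logistic MLE is a root of estimating equations, so it has short local certificates. Nevertheless, its asymptotic compressibility fails under arbitrarily small differences between the cell models.

**Corollary 5.2:** Let $x=(1,z)$ with $z\in[-1,1]^{d-1}$ and $d\ge2$. Fix $\beta_0$ and $\delta>0$. Suppose two cells of equal size follow logistic models. The first has coefficient $\beta_0$ and an unknown covariate distribution $\pi$ of full support. The second has the uniform covariate distribution $\pi_0$ and an unknown coefficient $\beta$ with $\|\beta-\beta_0\|<\delta$.

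There is no tame scheme of fixed size whose difference from the pooled MLE tends to zero in probability for all such $\pi$ and $\beta$.

*Proof:* Put $\mu(t)=e^t/(1+e^t)$. The pooled MLE converges to the unique root $b=b(\pi,\beta)$ of
$$\int x\big[\mu(\beta_0^Tx)-\mu(b^Tx)\big]d\pi+\int x\big[\mu(\beta^Tx)-\mu(b^Tx)\big]d\pi_0=0.\tag{8}$$
This root is continuous in $\pi$. The map $\beta\mapsto\int x\mu(\beta^Tx)\,d\pi_0$ has a positive definite Jacobian. Hence, for fixed $\pi$, the roots cover a neighborhood of $\beta_0$ as $\beta$ varies.

Suppose $b(\pi,\beta)=b(\pi',\beta)$ for all allowed $\beta$. Subtract the intercept coordinates of the two equations (8). Then $\int\mu(b^Tx)\,d(\pi-\pi')$ is constant in $b$ near $\beta_0$, and by analyticity it is constant everywhere. Differentiating in the slopes at $b=(t,0)$ gives
$$\mu^{(|j|)}(t)\int z^j\,d(\pi-\pi')=0$$
for every $t$ and every nonzero multi-index $j$. Since $\mu$ is not a polynomial, all moments agree, and $\pi=\pi'$.

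Now take an injective affine family of full-support distributions $\pi_t$, $t\in[0,1]^{m+1}$. The continuous functions $t\mapsto b(\pi_t,\beta)$ separate its points. Lemma 3.5 excludes a tame scheme of size $m$, for every $m$. ■

The homogeneity assumption of [20] is therefore not a weakness of that particular summary. No tame summary of fixed size can dispense with it.

## VI. DISCUSSION OF RELATED WORK

The classification of cube measures is due to Gray et al. [10], and the two notions of compressibility come from [6] and [20]. Mergeable summaries [3] address a similar task, with a size that may grow as the error decreases. Polynomial summaries [11] and coresets [17] for logistic regression also have this growth, so our results do not conflict with them. Dexter et al. [7] prove space lower bounds for approximating the logistic loss. Jenkinson Alvarez [14] proves that exact continuous summaries for regularized scalar logistic regression need unbounded dimension. Corollary 5.2 instead allows discontinuous summaries and a vanishing error, requires tame aggregation, and uses only correctly specified cells.

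The closest classical result is the Darmois–Koopman–Pitman theorem, in the form given by Barndorff-Nielsen and Pedersen [4]. It turns a short continuous sufficient statistic into sums. There the log-likelihood is a sum over tuples from the start, whereas Theorem 4.1 derives the additive structure. The case of scalar summaries corresponds to the separability theory of Leontief, Debreu, and Gorman [9]. To our knowledge, the structure theorem for summaries of arbitrary fixed length is new.

Rank bounds for real-valued communication are due to Abelson [1], [2]. Certificates with rectangular level sets are standard in mechanism design [13]. The dimension argument in Lemma 3.2 and Step 1 of Theorem 4.4 follow these ideas. Our contribution is to pass from such bounds to the forms (1) and (7). Luo and Tsitsiklis [16] show that computing a root can require much more communication than the rank bound indicates. For this reason, the converse in Theorem 4.4 concerns certificates only.

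Li, Nguyen, and Woodruff [15] reduce turnstile streaming algorithms to linear sketches. Their theorem concerns finite universes and algorithms that already support deletions. We assume only insertions, which is why selected tuples appear. The separation of supports from weights in Theorem 4.3 parallels the decomposition of barycentric algebras into convex sets over a semilattice [18]. Finally, work on Deep Sets [19], [21] represents arbitrary continuous symmetric functions by a number of sums that grows with $N$. Theorems 4.2 and 4.3 give conditions under which the number of sums is bounded by the length of a nonlinear summary.

## VII. CONCLUSIONS

We have shown that sums and selected tuples account for regular lossless compression of smooth measures, locally and generically. For continuous statistics and tame schemes they account for it globally, even when a vanishing error is permitted on non-homogeneous cells. Bounded smooth interaction leads, locally and generically, no further than estimating equations.

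Two questions remain open. One is a global form of Theorem 4.1 for measures that are not continuous statistics. The other is to determine which estimating equations can be solved, and not only certified, in a bounded number of scans.
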